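# LIMITS OF SINGLE SOURCE DETECTION, POWER ESTIMATION, AND LOCALIZATION IN LARGE ARRAYS UNDER UNKNOWN ARMA NOISE WITH SPECTRAL ZEROS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random matrix methods for $N$ sensors and $T$ snapshots under unknown ARMA noise detect a source only above a positive power. Their loss with respect to a whitening receiver involves the integral of the inverse noise spectrum, which diverges when the spectrum has a zero. This paper treats that case, for one source with i.i.d. proper symbols, spatially white Gaussian noise, and $N/T\to c>0$.

If the deepest zero has order $2m$, detection on a uniform linear array becomes possible at powers of order $T^{-2m}\log N$. We find the optimal limiting detection probability at this scale. A blind receiver attains it, and knowing the noise covariance and the transmitted symbols would not improve it. Well above this scale, the same receiver is asymptotically optimal for localization with unknown carrier phase. For an uncalibrated array, the detection scale is $T^{1/2-2m}$.

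For QPSK symbols and a deepest zero of known order at frequency $0$, any fixed power can be estimated with error $O_P(T^{-m}\sqrt{\log T})$. This is optimal up to the logarithm, whereas Gaussian symbols allow no better than $T^{-1/2}$.

**Index Terms**— Correlated noise, Toeplitz matrices, source detection, power estimation, localization, lower bounds.

## 1. INTRODUCTION

Consider an array of $N$ sensors that records $T$ snapshots of a source of power $p$. Each sensor adds an independent Gaussian autoregressive moving average (ARMA) noise, with a common and unknown spectral density $S$. No pure noise record is available. The array must decide whether the source is present and estimate its power and direction. We write $T\to\infty$ for the regime $N/T\to c\in(0,\infty)$.

Vinogradova, Couillet, and Hachem [1], [2] address these tasks through the isolated eigenvalues of the sample covariance matrix. Their methods need $p$ to exceed a positive constant $p_{\rm lim}$, and their power estimator has variance of order $1/T$. They give its loss relative to a whitening receiver as

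$$10\log\Big(\int_0^1S(u)^{-1}du\int_0^1S(u)\,du\Big)\ \text{dB}.\tag{1}$$

Their model allows $S$ to vanish, and (1) is then infinite. An example is the filter $(1-z^{-1})^m$, which shapes the noise in the usual linear model of a sigma-delta converter. Formula (1) does not say how large the gain then is, or whether a blind receiver can collect it.

Later work leaves these questions open. The blind whitening detector of [3] assumes $\inf S>0$, and [4] extends blind whitening to long range dependence. For known covariances bounded away from zero, Zhang and Mondelli [5] find the optimal weak recovery threshold for Gaussian signal vectors. In the present units it is $(c/\int S^{-2})^{1/2}$, which degenerates to $0$ at a spectral zero.

In this paper the gain is shown to be polynomial in $T$ and to remain random in the limit. The sharp threshold is therefore replaced by a continuous detection curve. We compute this curve, construct a blind receiver that attains it, and prove corresponding bounds for localization and power estimation.

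Several ingredients have classical sources. Small Toeplitz eigenvalues near a zero of the symbol are studied in [6]–[8]. For one channel and the known filter $1-z^{-1}$, the scale $T^{-2}$ and the associated Brownian bridge functional appear in tests for a moving average unit root [9], [10]. Our projection statistic is in the spirit of Kelly's test [11], and our power estimator adapts Kendall's quantogram [12]. The lower bounds use standard mixture arguments [13] and the Ziv–Zakai method [14].

Section 2 gives the background and the model. The results are stated in Section 3 and proved in Section 4.

## 2. BACKGROUND AND SYSTEM MODEL

### 2.1. Background

We write $e(x)=\exp(2\pi\mathrm ix)$. The letter $C$ denotes constants independent of $T$, and "w.h.p." means with probability tending to one.

Let $W$ be $N\times T$ with i.i.d. $\mathcal{CN}(0,1)$ entries, let $R\succeq0$, and let $\mathcal U\subset\mathbb C^T$ be a fixed subspace of dimension $D$. By the standard singular value bound for Gaussian matrices [15], with probability at least $1-2e^{-x^2}$,

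$$\big|\,\|WR^{1/2}f\|-\sqrt N\|R^{1/2}f\|\,\big|\le C(\sqrt D+x)\|R^{1/2}f\|\quad\text{for all }f\in\mathcal U,\tag{2}$$

where $C$ is absolute. We also use Bernstein's inequality $\|F''\|_\infty\le N^2\|F\|_\infty$ for $2\pi$-periodic trigonometric polynomials of degree at most $N$.

Let $H_0^m$ be the completion of $C_c^\infty(0,1)$ for the norm $\|g^{(m)}\|_2$. It consists of the functions of $H^m(\mathbb R)$ supported in $[0,1]$. Let $\lambda_1\le\lambda_2\le\cdots$ be the min-max values of $\|g^{(m)}\|_2^2/\|g\|_2^2$ on $H_0^m$. They satisfy $\lambda_j\asymp j^{2m}$, and $\lambda_j=\pi^2j^2$ when $m=1$.

### 2.2. System model

After multiplication by $\sqrt T$, the single source model of [1] reads

$$Y=\sqrt p\,e^{\mathrm i\chi}a(\varphi)s^H+WR^{1/2},\qquad a(\varphi)=N^{-1/2}\big[e^{-\mathrm i(k-(N-1)/2)\varphi}\big]_{k=0}^{N-1}.$$

The electrical angle $\varphi=2\pi d\sin\theta$ lies in a fixed interval $I$ with $0<|I|<2\pi$. The steering vector is referred to the array center, and $\chi$ is an arbitrary carrier phase. The power $p$ may depend on $T$.

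The symbols $s_t$ are i.i.d. and independent of $W$. Their law is fixed, with $\mathbb Es_t=\mathbb Es_t^2=0$ and $\mathbb E|s_t|^2=1$. This covers circular Gaussian symbols and the QPSK symbols simulated in [1].

The matrix $R$ is the Toeplitz covariance of a fixed stationary ARMA process:

$$f^HRf=\int_0^1S(u)|\hat f(u)|^2du,\qquad \hat f(u)=\sum_{t=1}^Tf_te(-ut).$$

Unless stated otherwise, we assume that $S$ has zeros $u_1,\dots,u_n$, with $n\ge1$. Let $2m$ be their largest order, attained at $u_1,\dots,u_{n_0}$, and write

$$S(u)\sim\kappa_i|2\pi(u-u_i)|^{2m}\quad\text{as }u\to u_i,\qquad i\le n_0 .$$

A receiver is called *blind* if it uses only $Y$.

## 3. SOURCE DETECTION, POWER ESTIMATION, AND LOCALIZATION

### 3.1. Whitened energy behavior

The energy of the source after whitening is $E=p\,s^HR^{-1}s$.

**Proposition 1.** *Let $\xi_{ij}$ be i.i.d. $\mathcal{CN}(0,1)$. Then*

$$\frac{E}{pT^{2m}}\xrightarrow{\ \mathcal L\ }Q\triangleq\sum_{i\le n_0}\sum_{j\ge1}\frac{|\xi_{ij}|^2}{\kappa_i\lambda_j}.$$

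Nearly all of this energy can be recovered from a few Fourier bins, which the receiver finds as follows. Take integers $L\to\infty$ with $L\le(\log T)^{1/3}$. For $k\in\mathbb Z/T\mathbb Z$, let the block $\mathcal B_k$ be the span of the bins $[e(jt/T)]_{t=1}^T$ with $|j-k|\le L$.

1. Compute $\mu_k=\min\{\|Yf\|^2:f\in\mathcal B_k,\ \|f\|=1\}$.
2. Keep the blocks with $\mu_k\le L\min_j\mu_j$. Let $\mathcal V$ be the span of their bins, retaining only the first $L^2$ bins if there are more.
3. Let $\Pi$ be the orthogonal projector onto $Y\mathcal V$, and set $\Gamma(\varphi')=a(\varphi')^H\Pi a(\varphi')$.

We denote by $\hat\varphi$ a maximizer of $\Gamma$ over the period centered on $I$. The construction needs neither the ARMA order nor any information on the zeros.

### 3.2. Source detection

**Proposition 2.** *Let $pT^{2m}/\log N\to\gamma\in[0,\infty]$.*

*(i) Declare a source when $N\Gamma(\hat\varphi)>\log N+(\log N)^{3/4}$. The false alarm probability tends to $0$ uniformly over all $R\succeq0$. For every $\varphi$, the detection probability tends to $\mathbb P(\gamma Q>1)$.*

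*(ii) Take any detector whose false alarm probability tends to $0$, even one that is given $R$, $p$, and $s$. Its detection probability, averaged over $\varphi\in I$, is at most $\mathbb P(\gamma Q>1)+o(1)$.*

For $m=n_0=1$, the law of $Q$ is a rescaling of Watson's distribution [16]. The optimal detection probability is then the theta series

$$\mathbb P(\gamma Q>1)=2\sum_{k\ge1}(-1)^{k-1}\exp\big(-\kappa_1\pi^2k^2/\gamma\big),\qquad0<\gamma<\infty .$$

The equivalence between blind and symbol-aided detection needs the zero. If $\inf S>0$ and the symbols are Gaussian and unknown, the Kullback–Leibler divergence between the hypotheses is at most $p^2\operatorname{tr}R^{-2}/2=O(Tp^2)$. Detection then needs $p\gtrsim T^{-1/2}$, while a matched filter that knows $s$ works at order $T^{-1}\log N$.

The detector of [1] does not use the array geometry. The next result gives the optimal order under that restriction.

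**Proposition 3.** *Replace $a(\varphi)$ by an unknown unit vector $h$.*

*(i) For every sequence $\omega_T\to\infty$, there is a blind detector with the following properties. Its false alarm probability tends to $0$ uniformly over Toeplitz $R\succeq0$. Its detection probability tends to $1$, uniformly in $h$, if $pT^{2m}\ge\omega_T\sqrt N$.*

*(ii) If $pT^{2m}=o(\sqrt N)$ and $h$ is uniform on the sphere, the total variation distance between the two hypotheses tends to $0$, even when $s$ is revealed.*

### 3.3. Power estimation

Assume that $u_1=0$, that $m$ is known, and that the symbols are QPSK. Absorbing a phase into $\chi$, we take them uniform on $\{\pm1,\pm\mathrm i\}$. Their cumulative sums are then Gaussian integers, and the power can be read from the spacing of this lattice.

Let $x_1,\dots,x_T$ be the $m$-fold cumulative sum of $Y^Ha(\hat\varphi)$, and let

$$p_0=T^{-1}\|Y^Ha(\hat\varphi)\|^2-(NT)^{-1}\|Y\|_F^2 .$$

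Maximize

$$\frac1T\sum_{t=1}^T\cos2\pi\big(\Re(\alpha x_t)-P(t)\big)\tag{3}$$

over real polynomials $P$ of degree less than $m$ and over $\alpha\in\mathbb C$ with $\big||\alpha|^{-2}-p_0\big|\le T^{-1/3}$. Set $\hat p=|\hat\alpha|^{-2}$, or $\hat p=0$ if $p_0\le T^{-1/3}$.

**Proposition 4.** *Let $p>0$ be fixed.*

*(i) Under the assumptions of this subsection, $\hat p-p=O_P(T^{-m}\sqrt{\log T})$.*

*(ii) No estimator, even given $R$, $\varphi$, and $s$, has error $o_P(T^{-m})$ at both powers $p$ and $p+T^{-m}$.*

*(iii) If the symbols are instead Gaussian and unknown, no estimator has error $o_P(T^{-1/2})$ at both $p$ and $p+T^{-1/2}$.*

The order of the error in [1] is thus optimal for Gaussian symbols, although (1) is infinite. For QPSK symbols and a zero at frequency $0$, it can be improved polynomially, however small the fixed power.

### 3.4. Localization

**Proposition 5.** *Let $Z\sim\mathcal N(0,1)$ be independent of $Q$ and $s$.*

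*(i) If $pT^{2m}/\log N\to\infty$, then*

$$NT^m\sqrt p\,(\hat\varphi-\varphi)\xrightarrow{\ \mathcal L\ }Z\sqrt{6/Q}.$$

*(ii) Fix $\chi$ independently of $\varphi$. For every estimator $\tilde\varphi$, even one given $R$, $p$, $\chi$, and $s$, and for every $\varepsilon>0$,*

$$\frac1{|I|}\int_I\mathbb P_\varphi(|\tilde\varphi-\varphi|\ge\varepsilon)\,d\varphi\ge\Big(1-\frac{2\varepsilon}{|I|}\Big)\,\mathbb P\big(|Z|\sqrt{6/E}\ge N\varepsilon\big).$$

Taking $\varepsilon=x/(NT^m\sqrt p)$ shows that every tail probability of the limit in (i) is optimal. Part (ii) holds for any $R\succ0$. At fixed power, it rules out errors of order below $N^{-3/2}$ when $\inf S>0$, whereas (i) gives the order $N^{-1-m}$.

## 4. PROOFS

Since $S$ is a bounded rational function of $e(u)$,

$$S(u)\ge C^{-1}\min_{i\le n}|u-u_i|^{2m},\qquad S(u)\le C|1-e(u-u_i)|^{2m}\quad(i\le n_0),\tag{4}$$

with distances taken modulo $1$. Let $k_i$ be an integer nearest to $Tu_i$, and let $\mathcal V_-=\sum_{i\le n_0}\mathcal B_{k_i}$. For a subspace $\mathcal U$, put

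$$E(\mathcal U)=p\max_{f\in\mathcal U}\frac{|s^Hf|^2}{f^HRf},$$

so that $E=E(\mathbb C^T)$.

### 4.1. Proof of Proposition 1

We prove at the same time that

$$E(\mathcal V_-)/E\to1\quad\text{in probability}.\tag{5}$$

*Test vectors.* For $g\in C_c^\infty(0,1)$ and $i\le n_0$, let $f^0_{i,g}=[T^{-1/2}e(u_it)g(t/T)]_{t=1}^T$. We claim that there are $f_{i,g}\in\mathcal B_{k_i}$ with

$$\|f_{i,g}-f^0_{i,g}\|\to0,\qquad T^{2m}f_{i,g}^HRf_{i',g'}\to\mathbb 1_{i=i'}\,\kappa_i\langle g^{(m)},g'^{(m)}\rangle.\tag{6}$$

By Poisson summation, $\hat f^0_{i,g}(u_i+\xi/T)=\sqrt T\sum_l\hat g(\xi+lT)$. Since $\hat g$ decays rapidly, (4) and dominated convergence give the second limit for the vectors $f^0$ when $i=i'$. The measure $T^{2m}S|\hat f^0_{i,g}|^2du$ concentrates at $u_i$, so the case $i\ne i'$ follows from the Cauchy–Schwarz inequality.

Now put $\delta=Tu_i-k_i$ and $\Omega(x)=\prod_{l=1}^m(e(x)-e(l/T))$. Let $\eta$ be the periodic extension of $e(\delta x)g(x)/\Omega(x)$. Each derivative of $\eta$ is bounded uniformly for large $T$. Hence its Fourier sum $\eta_L$ of order $L-m$ satisfies $\|\eta-\eta_L\|_{C^m}\to0$. Define

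$$f_{i,g}=\big[T^{-1/2}e(k_it/T)\,(\Omega\eta_L)(t/T)\big]_{t=1}^T\in\mathcal B_{k_i}.$$

The difference $f^0_{i,g}-f_{i,g}$ has entries $T^{-1/2}e(u_it)\epsilon(t/T)$, where $\epsilon(x)=e(-\delta x)\Omega(x)(\eta-\eta_L)(x)$ tends to $0$ in $C^m$.

The values $\epsilon(t/T)$ vanish for $1\le t\le m$ and for $T<t\le T+m$. So the sequence $(\epsilon(t/T))_{t=1}^T$, extended by zero, has at most $T$ nonzero $m$-th differences, each bounded by $T^{-m}\|\epsilon^{(m)}\|_\infty$. By (4) and Parseval's identity, $\|R^{1/2}(f^0_{i,g}-f_{i,g})\|=o(T^{-m})$. This proves (6).

*Eigenvalues.* Let $\varrho_1\le\varrho_2\le\cdots$ be the eigenvalues of $R$. Consider the indicator of the frequencies within $j/(5nT)$ of a zero. Its Toeplitz matrix has trace at most $2j/5$, so fewer than $j$ of its eigenvalues exceed $1/2$. With (4), this gives

$$\varrho_j\ge C^{-1}(j/T)^{2m},\qquad 1\le j\le T.\tag{7}$$

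Let $\Lambda_1\le\Lambda_2\le\cdots$ list the numbers $\kappa_i\lambda_l$. We show that $\liminf T^{2m}\varrho_j\ge\Lambda_j$ for fixed $j$. Take a subsequence along which $T^{2m}\varrho_j\to\Lambda<\infty$. Let $f$ be a unit combination, with fixed coefficients, of the first $j$ eigenvectors.

The function $T^{-1/2}\hat f(u_i+\xi/T)$ is the Fourier transform of a measure on $[0,1]$ of total variation at most one. Along a further subsequence, common to all $f$ by linearity, it converges boundedly to the transform $F_i$ of a measure on $[0,1]$.

By (4), the part of $\int|\hat f|^2$ lying farther than $M/T$ from the zeros is $O(M^{-2m})$. Hence $\sum_{i\le n}\|F_i\|_2^2=1$. Fatou's lemma applied to $T^{2m}f^HRf$ gives $F_i=0$ for $i>n_0$, and

$$\sum_{i\le n_0}\kappa_i\int|2\pi\xi|^{2m}|F_i(\xi)|^2d\xi\le\Lambda .$$

The inverse transforms therefore span a $j$-dimensional subspace of $(H_0^m)^{n_0}$ on which the Rayleigh quotient is at most $\Lambda$. Thus $\Lambda\ge\Lambda_j$. Using (7) for domination, we obtain

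$$\limsup T^{-2m}\operatorname{tr}R^{-1}\le\sum_j\Lambda_j^{-1}=\mathbb EQ.\tag{8}$$

*Conclusion.* Choose an orthonormal basis $(g_j)$ of $H_0^m$ within $C_c^\infty(0,1)$, and set

$$X_{T,J}=\sum_{i\le n_0}\sum_{j\le J}|s^Hf_{i,g_j}|^2/\kappa_i .$$

By (6) and Bessel's inequality, with a deterministic $o(1)$,

$$(1-o(1))X_{T,J}\le\frac{E(\mathcal V_-)}{pT^{2m}}\le\frac E{pT^{2m}}.\tag{9}$$

By Lindeberg's theorem, the variables $s^Hf_{i,g}$ converge jointly to $\mathcal W_i(g)$, where the $\mathcal W_i$ are independent circular white noises on $[0,1]$. So $X_{T,J}$ converges in law to $X_J=\sum_{i\le n_0}\sum_{j\le J}|\mathcal W_i(g_j)|^2/\kappa_i$, and its mean converges to $\mathbb EX_J$.

The embedding $H_0^m\subset L^2$ is Hilbert–Schmidt, so $\mathcal W_i$ almost surely belongs to the dual of $H_0^m$. Its squared dual norm is $\sum_j|\mathcal W_i(g_j)|^2$. Computing this norm in the eigenbasis shows that $X_J$ increases to a variable distributed as $Q$.

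By (8), the expected gap between the two ends of (9) has upper limit at most $\mathbb EQ-\mathbb EX_J$, which tends to $0$ as $J\to\infty$. This proves the proposition. Since $Q>0$ almost surely, it also proves (5). ∎

### 4.2. The selected bins

Write $a=a(\varphi)$ and

$$y=Y^Ha=\sqrt p\,e^{-\mathrm i\chi}s+R^{1/2}w,\qquad Y_\perp=(I_N-aa^H)Y .$$

Here $w$ is standard Gaussian, and $Y_\perp$ is unitarily equivalent to $N-1$ pure noise rows independent of $(s,w)$. Let $\mathcal V_+$ be the span of the bins within $6L/T$ of a zero. It has dimension $O(L)$.

**Lemma 1.** *For any $p\ge0$ and any unit vector in place of $a$, w.h.p. $\mathcal V_-\subset\mathcal V\subset\mathcal V_+$.*

*Proof.* By (2) and a union bound, w.h.p. $\|Y_\perp f\|^2/f^HRf\in[N/2,2N]$ on all blocks. With (7), this gives $\min_k\mu_k\ge C^{-1}NT^{-2m}$.

By (6), each $\mathcal B_{k_i}$ with $i\le n_0$ contains a plane on which $f^HRf\le CT^{-2m}\|f\|^2$. This plane contains a unit vector orthogonal to $y$, for which $Yf=Y_\perp f$. Hence $\mu_{k_i}\le CNT^{-2m}$, and these blocks are kept.

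For a unit vector $f\in\mathcal B_k$ and $L<|\xi|\le T/2$, the usual bound on the Dirichlet kernel gives

$$|\hat f((k+\xi)/T)|^2\le\frac{(2L+1)T}{4(|\xi|-L)^2}.$$

So at least half of $\int|\hat f|^2$ lies within $4L/T$ of $k/T$. If $k/T$ is farther than $5L/T$ from every zero, (4) yields $\mu_k\ge C^{-1}NL^{2m}T^{-2m}$, and the block is discarded. Only $O(L)$ bins remain, so the cap $L^2$ is inactive for large $T$. ∎

Since $a^H\Pi a=\max_{f\in\mathcal V}|a^HYf|^2/\|Yf\|^2$, we have

$$\Gamma(\varphi)=\frac q{1+q},\qquad q=\max_{f\in\mathcal V}\frac{|y^Hf|^2}{\|Y_\perp f\|^2}.$$

On each deterministic space $\mathcal U=\mathcal V_\pm$, (2) gives $\|Y_\perp f\|^2=(1+o_P(1))Nf^HRf$ uniformly. Also, by the triangle inequality,

$$\max_{f\in\mathcal U}|y^Hf|/\|R^{1/2}f\|=E(\mathcal U)^{1/2}+O_P(\sqrt L).$$

Lemma 1, Proposition 1, and (5) now imply

$$Nq/E\to1\ \text{ in probability whenever }\ \liminf pT^{2m}/\log N>0.\tag{10}$$

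### 4.3. Proof of Proposition 2

*(ii)* Partition $I$ into grids of step $2\pi/N$. Each has $M\asymp N$ points, whose steering vectors are orthonormal. Given $s$, the likelihood ratio for a uniform point of one grid is

$$\mathcal R=\frac1M\sum_{k=1}^M\exp\big(2\sqrt E\,\Re\zeta_k-E\big),$$

where the $\zeta_k$ are i.i.d. $\mathcal{CN}(0,1)$ under pure noise.

For independent centered variables and $1\le r\le2$, one has $\mathbb E|\sum X_k|^r\le2\sum\mathbb E|X_k|^r$ [17]. Take $r=1+\varepsilon$. On the event $E\le(1-\varepsilon)\log N$,

$$\mathbb E_0\big[|\mathcal R-1|^{1+\varepsilon}\mid s\big]\le CM^{-\varepsilon}e^{\varepsilon(1+\varepsilon)E}\le CN^{-\varepsilon^3}.$$

The average detection probability therefore exceeds the false alarm probability by at most $\mathbb P(E>(1-\varepsilon)\log N)+o(1)$. Apply Proposition 1 and let $\varepsilon\to0$, noting that $Q$ has no atoms.

*(i)* The space $\mathcal V$ is a function of $Y^HY$. Under pure noise, the law of $Y$ is invariant under left multiplication by unitary matrices. So, given its rank $D\le L^2$, the projector $\Pi$ is uniformly distributed, whatever $R$ is.

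Thus $\Gamma(\varphi')$ has law $\mathrm{Beta}(D,N-D)$. The moments of $N\Gamma(\varphi')$ are bounded by those of a $\mathrm{Gamma}(D)$ variable, so $\mathbb Ee^{tN\Gamma(\varphi')}\le(1-t)^{-L^2}$ for $0<t<1$.

By Bernstein's inequality, the maximum of $\Gamma$ on $N\lceil\log N\rceil$ equispaced points is at least $(1-C/\log^2N)\max\Gamma$. Let $\tau=\log N+(\log N)^{3/4}$. Taking $t=1-1/\log N$ gives

$$\mathbb P_0(N\max\Gamma>\tau)\le CN(\log N)^{L^2+1}e^{-\tau}\to0.\tag{11}$$

When the source is present and $\gamma>0$, (10) and Proposition 1 give $\mathbb P(N\Gamma(\varphi)>\tau)\to\mathbb P(\gamma Q>1)$. The detection probability does not depend on $\varphi$ or $\chi$, because changing them only translates $\Gamma$ in law. Part (ii) therefore supplies the matching upper bound, including when $\gamma=0$. ∎

### 4.4. Proof of Proposition 3

*(ii)* Given $s$, the second moment of the likelihood ratio is $\mathbb E\exp(2E\,\Re\,h^Hh')$, with $h,h'$ independent and uniform. This is at most $\exp(E^2/N)$, and $E^2/N\to0$ in probability.

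*(i)* We may assume $\omega_T\le\log N$. Choose $L\to\infty$ with $L\le\omega_T^{1/4}$. The map $f\mapsto f^\#$, where $f^\#_t=\overline{f_{T+1-t}}$, preserves $|\hat f|$ and every span of bins.

Split the sensors into two halves. Compute $\mathcal V$ from one half, and let $Y'$ be the other, with $N'$ rows. Declare a source if

$$\|Y'f^\#\|^2>\big(1+\sqrt{\omega_T/N}\big)\|Y'f\|^2\quad\text{for some }f\in\mathcal V,\tag{12}$$

or if the same happens with the halves exchanged.

Under pure Toeplitz noise, $\mathcal V$ is independent of $Y'$. By (2), both squared norms equal $N'f^HRf\,(1+O_P(L/\sqrt N))$ uniformly. So (12) has vanishing probability.

When the source is present, let $Y'$ be a half that carries at least half of $\|h\|^2$. Take $L^2$-orthonormal $g_1,g_2\in C_c^\infty(0,1/2)$ and put $f_j=f_{1,g_j}$. By Lemma 1, w.h.p. both vectors lie in $\mathcal V$. Choose $f=c_1f_1+c_2f_2$ with $|c_1|^2+|c_2|^2=1$ and $s^Hf=0$.

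By Lindeberg's theorem, the four variables $s^Hf_j$ and $s^Hf_j^\#$ converge to i.i.d. $\mathcal{CN}(0,1)$ variables. Hence $|s^Hf^\#|^{-1}=O_P(1)$. Also $\upsilon\triangleq f^HRf\le CT^{-2m}$. Apply (2) to the span of the four vectors, separating the source direction. This gives

$$\frac{\|Y'f\|^2}\upsilon=N'+O_P(\sqrt N),\qquad\frac{\|Y'f^\#\|^2}\upsilon\ge N'-O_P(\sqrt N)+\Big(\sqrt{\tfrac p{2\upsilon}}\,|s^Hf^\#|-O_P(1)\Big)_+^2 .$$

The last term exceeds $\omega_T^{3/4}\sqrt N$ w.h.p., so (12) holds w.h.p. ∎

### 4.5. Proof of Proposition 5

*(i)* Write $\Pi a/\|\Pi a\|=(\sqrt q\,a+\nu)/\sqrt{1+q}$, with $\nu$ a unit vector of $a^\perp$. Let $\Pi_\perp$ be the projector onto $Y_\perp\mathcal V$. The range of $\Pi$ is the orthogonal sum of the line through $\Pi a$ and the range of $\Pi_\perp-\nu\nu^H$.

Condition on $(s,y,Y_\perp^HY_\perp)$, which determines $\mathcal V$ and $q$. By unitary invariance on $a^\perp$, both $\nu$ and $\Pi_\perp$ are then uniformly distributed in $a^\perp$.

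For $|x|\le\pi N$, write $a(\varphi+x/N)=k(x)a+b(x)$ with $b(x)\perp a$. The Dirichlet kernel $k$ is real, and $\|b\|^2=1-k^2\ge C^{-1}\min(1,x^2)$. Direct expansion gives

$$\Phi(x)\triangleq\frac{1+q}q\big(\Gamma(\varphi+x/N)-\Gamma(\varphi)\big)=-\|b\|^2+2q^{-1/2}k\,\Re(\nu^Hb)+r(x),$$

where $0\le r\le(1+1/q)\|\Pi_\perp b\|^2$.

The function $\|\Pi_\perp a(\varphi')\|^2$ is a nonnegative trigonometric polynomial that vanishes at $\varphi$. As in (11), its maximum is $O_P(\log N/N)$. Bernstein's inequality then gives, uniformly in $x$,

$$|\nu^Hb|^2\le\|\Pi_\perp b\|^2\le O_P(\log N/N)\,\|b\|^2 .$$

By (10), $Nq/\log N\to\infty$ in probability, so $r=o_P(1)\|b\|^2$ uniformly. The maximizer $\hat x$ satisfies $\Phi(\hat x)\ge0$. This forces $\|b(\hat x)\|\to0$, and so $\hat x\to0$ in probability.

We have $\|b'(0)\|^2\to1/12$, and all derivatives of $b$ have norm at most one. Consequently

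$$\sup_{|x|\le1}|\nu^Hb''(x)|\le|\nu^Hb''(0)|+\int_{-1}^1|\nu^Hb'''|=O_P(N^{-1/2}).$$

Put $\zeta=12q^{-1/2}\Re(\nu^Hb'(0))$. Uniformly on any neighborhood shrinking to $0$,

$$12\,\Phi(x)=-x^2+2\zeta x+o_P(1)\,x^2 .$$

The inequality $\Phi(\hat x)\ge\Phi(\zeta)$ now yields $\hat x=\zeta(1+o_P(1))$. The variable $\sqrt{24N}\,\Re(\nu^Hb'(0))$ is independent of $s$ and converges in law to $Z$. Together with (10) and Proposition 1, this proves (i).

*(ii)* Given $s$, the experiment is equivalent to observing $\sqrt E\,a(\varphi)$ in standard complex Gaussian noise. Moreover, $\|a(\varphi+2\varepsilon)-a(\varphi)\|\le2\varepsilon N/\sqrt{12}$. The optimal error of a test between these two directions gives

$$\mathbb P_\varphi(\tilde\varphi\ge\varphi+\varepsilon)+\mathbb P_{\varphi+2\varepsilon}(\tilde\varphi<\varphi+\varepsilon)\ge\mathbb P\big(|Z|\ge N\varepsilon\sqrt{E/6}\big).$$

Integrate over the $\varphi$ for which both directions lie in $I$. ∎

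### 4.6. Proof of Proposition 4

*(ii), (iii)* In (ii), given $s$, the whitened means are at squared distance $O(T^{-2m})\,s^HR^{-1}s=O_P(1)$. In (iii), only $y\sim\mathcal{CN}(0,R+pI_T)$ depends on $p$, and the divergence between powers $p'>p$ is at most $T(p'-p)^2/(2p^2)=O(1)$. In both cases, no test separates the two powers with vanishing errors.

*(i)* Let $B$ be the backward shift. The noise rows are obtained by applying $(1-B)^m$ to independent stationary Gaussian rows with bounded spectral density. Let $V'$ collect these rows at times $1,\dots,T$, and put $v(\varphi')=V'^Ha(\varphi')$. Then

$$x_t=A\sigma_t+v_t(\hat\varphi)+P_0(t),\qquad A=\sqrt p\,e^{-\mathrm i\chi}a(\varphi)^Ha(\hat\varphi).$$

Here $\sigma_t\in\mathbb Z[\mathrm i]$ is the $m$-fold cumulative sum of $s$, and $\deg P_0<m$. Proposition 5 gives $\|a(\hat\varphi)-a(\varphi)\|=O_P(T^{-m})$. Since $\|Y\|=O_P(\sqrt T)$, it follows that $|A|^2=p+O_P(T^{-2m})$ and $p_0=p+O_P(T^{-1/2})$.

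For $|\beta|\le2$ and a real polynomial $P$ of degree less than $m$, put

$$\vartheta_t=\Re(\beta\sigma_t)-P(t),\qquad\Delta^2=\frac1T\sum_t(1-\cos2\pi\vartheta_t)=\frac1{2T}\sum_t|e(\vartheta_t)-1|^2 .$$

*Step 1: the maximizer has small $\Delta$.* For $1/2\le|\alpha|\sqrt p\le2$, define

$$F(\alpha,\vartheta)=\frac1T\sum_t\cos2\pi\big(\vartheta_t+\Re(\alpha v_t(\varphi'))\big).$$

Given $s$, its mean is $\rho(\alpha)(1-\Delta^2)$, where $\rho(\alpha)=\exp(-\pi^2|\alpha|^2\mathbb E|v_t|^2)\ge C^{-1}$. As functions of $v$, the quantities $F(\alpha,0)$ and $F(\alpha,\vartheta)-F(\alpha,0)$ are Lipschitz with constants $C/\sqrt T$ and $C\Delta/\sqrt T$.

Only the coefficients of $P$ in the basis $\binom tj$, taken modulo $1$, matter. Also $|\sigma_t|\le T^m$, and $\|V'\|\le C\sqrt T$ w.h.p. So a net of polynomial size in $(\alpha,\beta,P,\varphi')$ approximates $F$ and $\Delta$ within $1/T$. Gaussian concentration and a union bound give, w.h.p. and uniformly in all parameters,

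$$F(\alpha,0)=\rho(\alpha)+o(1),\qquad F(\alpha,\vartheta)-F(\alpha,0)\le-\rho(\alpha)\Delta^2+C\Delta\sqrt{\frac{\log T}T}+\frac CT .$$

After a change of $P$, criterion (3) is $F(\alpha,\vartheta)$ with $\beta=\alpha A$ and $\varphi'=\hat\varphi$. At the maximizer, $|\beta|\to1$ in probability. Let $\iota\in\{\pm1,\pm\mathrm i\}$ be nearest to $\beta$, and put $\delta=\beta-\iota$. Since $2\sin(\pi/8)<0.8$, w.h.p. $|\delta|\le0.8$.

The point $\iota/A$ is feasible w.h.p. and attains the value $F(\iota/A,0)$, because $\Re(\iota\sigma_t)\in\mathbb Z$. The difference $|F(\hat\alpha,0)-F(\iota/A,0)|$ is both $o_P(1)$ and at most $C|\delta|$. Hence, at the maximizer,

$$\Delta=o_P(1),\qquad\Delta^2\le C\big(T^{-1}\log T+|\delta|\big)\quad\text{w.h.p.}\tag{13}$$

*Step 2: small $\Delta$ forces small $\delta$.* Modulo $1$, we have $\vartheta_t=\Re(\delta\sigma_t)-P(t)$. The operator $(1-B^\ell)^m$ annihilates $P$. It maps $\sigma_t$ to $\sum_jw_js_{t-j}$, where $\sum_jw_jB^j=(1+B+\dots+B^{\ell-1})^m$. These weights satisfy

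$$0\le w_j\le\ell^{m-1},\qquad\ell^{2m-1}/m\le\sum_jw_j^2\le\ell^{2m-1}.$$

Put $X_t=\ell^{1/2-m}\sum_jw_js_{t-j}$ and $z=\delta\ell^{m-1/2}$. The triangle inequality for $|e(\cdot)-1|$ gives

$$4^m\Delta^2\ge\frac1T\sum_{m\ell<t\le T}\big(1-\cos2\pi\Re(zX_t)\big).\tag{14}$$

Suppose $|z|\le0.8$. The mean of each cosine is $\prod_j\psi(zw_j\ell^{1/2-m})$, where $\psi(z')=(\cos2\pi\Re z'+\cos2\pi\Im z')/2$. For $\ell=1$ there is one factor, and $1-\psi(z)\ge|z|^2/C$. For $\ell\ge2$, all arguments $z'$ have modulus at most $0.8/\sqrt2$, and there $|\psi(z')|\le e^{-|z'|^2/C}$. So each term of (14) has mean at least $|z|^2/C$.

The $X_t$ are $m\ell$-dependent, with moments bounded uniformly in $\ell$. The function $(1-\cos2\pi\Re(zX))/|z|^2$ is bounded by $C|X|^2$. It is Lipschitz in the polar coordinates of $z$, with constant $C(|X|^2+|X|^3)$.

Let $\ell\le T/(2m)$. Apply Chebyshev's inequality on a fixed finite net of values of $z$, and to the average Lipschitz constant. Except with probability $C\ell/T$, the right side of (14) is then at least $|z|^2/C$ for all $|z|\le0.8$.

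Now fix a small $\eta>0$ and sum these probabilities over dyadic $\ell\le\eta T$. For each $\delta$, use the largest such $\ell$ with $|z|\le0.8$. With probability at least $1-C\eta$, we obtain

$$\Delta^2\ge C_\eta^{-1}\min\big(1,|\delta|^2T^{2m-1}\big)\quad\text{for all }|\delta|\le0.8\text{ and all }P .$$

Combining this with (13) gives $|\delta|=O_P(T^{-m}\sqrt{\log T}+T^{1-2m})$. Since $m\ge1$ and $\hat p=|A|^2/|\iota+\delta|^2$, the result follows. ∎

## 5. CONCLUSIONS

When the gap (1) is infinite for an ARMA noise, the constant power threshold of [1] can be lowered to order $T^{-2m}\log N$ on a uniform linear array and to order $T^{1/2-2m}$ without calibration. Neither order can be improved. On a uniform linear array, a blind receiver asymptotically matches one that knows both the noise covariance and the symbols.

The results are asymptotic and concern one source. They need an exact spectral zero, since a fixed white noise floor restores $\inf S>0$. The fast power estimate is proved only for QPSK symbols and a deepest zero of known order at frequency $0$. Whether its logarithmic factor is necessary remains open.
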